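# How Much Does Memory Help a Random Walk? Covering Graphs in $n^2/k^{1-o(1)}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk neural network (RWNN) is universal once its walk is long enough to cover the input graph. The minimum degree local rule covers every $n$-vertex graph in $O(n^2)$ expected steps, which is optimal for walks without memory. We determine, up to a factor $k^{o(1)}$, what a walk gains by remembering its last $k$ vertices. For every $\varepsilon>0$ and $k\le n$, we construct an isomorphism-invariant walk of order $k$ that looks only $O(1/\varepsilon)$ hops around those vertices and covers **every** connected graph in $O_\varepsilon(n^2/k^{1-\varepsilon})$ expected steps. With a one-hop view, it covers graphs with $m$ edges in $nm/k^{1-o(1)}$ steps. Conversely, every invariant walk of order $k$ needs $\Omega(n^2/k)$ steps on some planar graph of maximum degree four, even if it sees $k$ hops around itself. The same trade-off governs the walk length at which an RWNN becomes universal.

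## 1 Introduction

An RWNN runs a random walk on a graph, records it anonymously, and passes the record to a neural network. Kim et al. (2025) proved that such a model can approximate any graph function, provided the walk visits every vertex and the record lists the edges among visited vertices. The cover time therefore sets the input length of the network.

This led them to the minimum degree local rule (MDLR), whose cover time is $O(n^2)$ (David & Feige, 2018). No first-order walk does better on a path (Ikeda et al., 2009). Kim et al. also found experimentally that remembering one more vertex, to avoid backtracking, shortens cover times considerably. At the other extreme, depth-first search remembers everything and needs at most $2n$ steps.

We ask what happens between these extremes. To our knowledge, no local walk of intermediate order was known to improve the quadratic bound on all graphs. The difficulty is that memory usually destroys reversibility, on which the classical bounds depend.

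**Table 1:** Worst-case cover times, for $k\le n$. Order and radius are defined in §2.1.

| Walk | Order | Radius | Cover time |
|---|---|---|---|
| Uniform (Aleliunas et al., 1979) | 1 | 1 | $O(nm)$ |
| MDLR (David & Feige, 2018) | 1 | 1 | $O(n^2)$ |
| Depth-first search | unbounded | 1 | $O(n)$ |
| Flight walk (§3.1) | $k$ | 1 | $nm/k^{1-o(1)}$ |
| Sketched flight walk (§3.1) | $k$ | $2s+1$ | $n^2/k^{1-1/s-o(1)}$ |
| Any local walk (§3.2) | $k$ | $\rho$ | $\Omega(n^2/(k+\rho))$ |

**Contributions.** We show that remembering $k$ steps improves the worst-case cover time by a factor $k^{1-o(1)}$, and by no more than $O(k)$.

Our walk uses its memory to make reversible long jumps, called flights. The main estimate is that flights bring every vertex within effective resistance $k^{o(1)}$ of its $\Theta(k)$ nearest vertices. This requires no assumption on volume growth or degrees. A local sparsification then removes the dependence on the number of edges.

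The bounds have no hidden $\log n$ factors, so they apply from constant $k$ to $k=n$. We also transfer both bounds to the universality of RWNNs.

## 2 Local Random Walks

Input graphs $G=(V,E)$ are simple and connected, with $n$ vertices and $m$ edges. We write $d$ for distance and $B(x,r)$ for the set of vertices within distance $r$ of $x$. A subscript $H$ refers to a subgraph $H$. Pseudocode is in Appendix A.1 and proofs are in Appendix A.2.

### 2.1 Order and Radius

At each step, a walk $v_0,v_1,\dots$ either moves to a neighbor or *pauses* at its current vertex. Pauses count as steps. Its *window* at time $t$ is the sequence of its last $\min(k,t+1)$ positions. Its *view* of radius $\rho$ consists of:

- the window;
- the subgraph induced by all vertices within distance $\rho$ of the window;
- the degrees in $G$ of those vertices.

An isomorphism of views must preserve all three.

**Definition 2.1.** Let $k,\rho\ge1$. A walk algorithm is **$(k,\rho)$-local** if the distribution of its next position is a function of its current view, and isomorphisms of views preserve this distribution.

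MDLR, which gives edge $uv$ conductance $1/\min(\deg u,\deg v)$, is $(1,1)$-local. Its non-backtracking version and node2vec (Grover & Leskovec, 2016) are $(2,1)$-local. By the chain rule, a local walk with a uniform starting vertex is invariant in probability in the sense of Kim et al. (2025).

The cover time $C_V(G)$ is the expected number of steps needed to visit all vertices, from the worst start.

### 2.2 The Flight Walk

Fix $k\ge16$. Let $\kappa$ be the largest power of two with $\kappa\le k/16$. The walk has three components, none of which depends on $n$.

**Subgraph.** Flights take place in a spanning subgraph $H$. The basic walk uses $H=G$. The *sketched* walk has an integer parameter $s\ge1$ and uses the following random subgraph.

Put $b=\lceil k^{1/s}\ln k\rceil$ and order the vertices uniformly at random. Let $S_i(x)$ consist of the first $b$ elements of $B(x,i)$, or all of them if there are fewer. For every $x$, every $1\le i\le2s$ and every $z\in S_i(x)\setminus\{x\}$, add the edge $xy$, where $y$ is the first neighbor of $x$ with $d(y,z)=d(x,z)-1$.

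**Lemma 2.2.** *The sketch $H$ has at most $2sbn$ edges. For every edge $uv$ of $G$,*
$$\deg(u)\cdot\mathrm{Prob}[u,v\text{ lie in different components of }H]\le\frac{|B(u,2s+1)|}{k}.\tag{1}$$

**Surveys.** A flight must find a ball of $H$ by walking. Visiting its vertices in breadth-first order can take quadratically many steps. We use a version of the constrained exploration method of Duncan et al. (2006) instead.

**Lemma 2.3.** *The procedure $\mathrm{Survey}(v,r,j)$ walks in $H$ and returns to $v$ within $7(j-1)$ steps. It either fails, or succeeds and outputs $B_H(v,r)$. On success, $|B_H(v,r)|\le j$. It always succeeds if $|B_H(v,5r)|\le j$.*

Let $p_{H,r,j}(v)$ denote its success probability.

**Phases.** Let $\mathcal J$ be the set of pairs $(r,j)$ of powers of two with $1\le r\le4\kappa$ and $1\le j\le\kappa$. Define
$$a(u,v)=\frac{\mathbf 1[uv\in E]}{\min(\deg u,\deg v)}+\mathrm{Prob}[uv\in E(H)],\qquad w(v)=\sum_ua(v,u)+\sum_{(r,j)\in\mathcal J}\frac1j .$$
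The walk is a sequence of phases, each using fresh randomness. A phase starting at $v$ steps to a neighbor $u$ with probability $a(v,u)/w(v)$. For each $(r,j)\in\mathcal J$, with probability $1/(j\,w(v))$, it instead attempts this flight:

1. Sample $H$ and run $\mathrm{Survey}(v,r,j)$. If it fails, remain at $v$.
2. Select each $u\in B_H(v,r)\setminus\{v\}$ with probability $1/j$. With the remaining probability, remain at $v$.
3. Walk to $u$ along a simple path of surveyed vertices. Run an independent $\mathrm{Survey}(u,r,j)$ in the same $H$. Remain at $u$ if it succeeds, and otherwise retrace the path to $v$.

Every phase ends with one pause and contains no other pause. For $u\ne v$, define the symmetric conductances
$$c_H(u,v)=\frac{\mathbf 1[uv\in E]}{\min(\deg u,\deg v)}+\mathbf 1[uv\in E(H)]+\sum_{(r,j)\in\mathcal J}\frac{p_{H,r,j}(u)\,p_{H,r,j}(v)}{j^2}\,\mathbf 1[d_H(u,v)\le r].\tag{2}$$

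**Proposition 2.4.** *The basic flight walk is $(k,1)$-local, and the sketched one is $(k,2s+1)$-local. The starting vertices of the phases form a reversible Markov chain $P$ with*
$$w(u)P(u,v)=c(u,v):=\mathbb E\,c_H(u,v)\qquad(u\ne v).$$
*Every phase has at most $k$ steps, and its expected length is $O(\log k)$ from any vertex.*

## 3 Analysis

Write $\Lambda(k)=\exp(C\sqrt{\ln k\,\ln\ln k})=k^{o(1)}$, where $C$ is a sufficiently large absolute constant.

### 3.1 Cover Time

**Theorem 3.1.** *For every $k\ge16$ and every integer $s\ge1$, there is a $(k,2s+1)$-local walk such that, on every connected graph,*
$$C_V(G)\le\Lambda(k)\,k^{1/s}\left(n+\frac{n^2}{k}\right).\tag{3}$$
*There is also a $(k,1)$-local walk with $C_V(G)\le\Lambda(k)\,(m+nm/k)$ on every connected graph.*

The proof rests on the following estimate for the effective resistance $R_H$ of the network (2).

**Lemma 3.2.** *There is $\lambda=\exp(O(\sqrt{\ln k\ln\ln k}))\ge1$ with the following property. Let $H$ be any spanning subgraph of $G$, and let $x,z$ lie in one component of $H$. If at most $\kappa$ vertices $y$ satisfy $d_H(x,y)<d_H(x,z)$, then $R_H(x,z)\le\lambda$.*

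Nearness in this sense is not symmetric. A vertex $x$ on a long path may have among its nearest vertices the entrance $z$ of a large expander, from which large surveys fail. The proof therefore approaches $z$ through successively shorter segments. On each segment, either the surrounding volume drops substantially, or flights connect two large sets near its endpoints.

### 3.2 Lower Bound

**Theorem 3.3.** *For all $k,\rho\ge1$ and $n\ge2$, there is a connected planar graph with at most $n$ vertices and maximum degree at most four on which every $(k,\rho)$-local walk satisfies*
$$C_V(G)\ge10^{-7}\,\frac{n^2}{k+\rho}.$$

Let $\mathbb G_n$ be the class of connected graphs with at most $n$ vertices. Theorems 3.1 and 3.3 immediately give the trade-off.

**Corollary 3.4.** *Let $\rho=\rho(k)\le k$ tend to infinity with $k$, however slowly. Then, as $k\to\infty$ and uniformly in $n\ge k$,*
$$\inf_{(k,\rho)\text{-local walks}}\ \max_{G\in\mathbb G_n}C_V(G)=\frac{n^2}{k^{1-o(1)}}.$$

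### 3.3 Expressive Power

Consider an RWNN $X_\theta$ that reads one walk of length $l$, started uniformly and recorded with anonymization and named neighbors. Pauses are omitted from the record. Following Kim et al. (2025), call it *universal on $\mathbb G_n$ with confidence $1-\delta$* if, for every invariant $\phi:\mathbb G_n\to\mathbb R$ and every $\epsilon>0$, some $\theta$ satisfies
$$\mathrm{Prob}\big[|X_\theta(G)-\phi(G)|<\epsilon\big]>1-\delta\qquad\text{for all }G\in\mathbb G_n .$$

**Theorem 3.5.**

*(a) Let $16\le k\le n$ and $0<\delta<1$. With the walk in (3) and a universal reader network, an RWNN is universal on $\mathbb G_n$ with confidence $1-\delta$ at length*
$$l=O\!\left(\Lambda(k)\,k^{1/s}\,\frac{n^2}{k}\log\frac2\delta\right).$$

*(b) Let $n\ge2000(k+\rho)$. No RWNN with a $(k,\rho)$-local walk of length $l\le10^{-7}n^2/(k+\rho)$ is universal on $\mathbb G_n$ with confidence $2/3$, whatever its reader.*

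## 4 Related Work

**Local rules and memory.** The closest work is that of Ikeda et al. (2009), Abdullah et al. (2015) and David & Feige (2018) on first-order local rules. We use a spanning tree lemma from the last paper to avoid a factor $\log n$. Meyer & Rieger (2021) optimize walks with finite memory on lattices. Bukh & Dubroff (2026) accelerate walks by occasional steering, using a decomposition of the whole graph.

**Time–space trade-offs.** Building on Broder et al. (1994), Kosowski (2013) decides undirected connectivity in time $\tilde O(\max(n^2/S,m))$ and space $\tilde O(S)$. This bound resembles ours, but the algorithm samples landmarks from the entire vertex set, stores them, and jumps between them. Our process moves along edges and forgets a vertex after $k$ steps.

**Random walks for learning.** Ito et al. (2025) replace walks by random depth-first searches, which retain the visited set. Tichelman et al. (2026) obtain universality from many walks of length $n$ that update shared vertex states. Theorem 3.5 concerns the length of a single walk.

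**Sources of the techniques.** Our distribution of flight budgets is inspired by Lévy search (Viswanathan et al., 1999) and rank-based long-range links (Liben-Nowell et al., 2005). The second survey serves as a Metropolis correction. The sparse subgraph uses the neighborhood sketches of Cohen (1997), in the spirit of Thorup & Zwick (2005). Covering spaces as an obstruction to anonymous computation go back to Angluin (1980).

## 5 Conclusion

The quadratic cover time of MDLR and the linear time of depth-first search are the two ends of one trade-off. For an optimal local invariant walk, the product of order and worst-case cover time is $n^2$, up to a factor $k^{o(1)}$. The walk length needed by a universal RWNN obeys the same law.

## References

- M. A. Abdullah, C. Cooper, M. Draief. Speeding up cover time of sparse graphs using local knowledge. *IWOCA*, 2015.
- D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
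- R. Aleliunas, R. Karp, R. Lipton, L. Lovász, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.
- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- A. Broder, A. Karlin, P. Raghavan, E. Upfal. Trading space for time in undirected s-t connectivity. *SIAM J. Comput.*, 1994.
- B. Bukh, Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.
- R. David, U. Feige. Random walks with the minimum degree local rule have $O(n^2)$ cover time. *SIAM J. Comput.*, 2018. arXiv:1604.08326.
- C. Duncan, S. Kobourov, V. S. A. Kumar. Optimal constrained graph exploration. *ACM Trans. Algorithms*, 2006.
- A. Grover, J. Leskovec. node2vec: Scalable feature learning for networks. *KDD*, 2016.
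- S. Ikeda, I. Kubo, M. Yamashita. The hitting and cover times of random walks on finite graphs using local degree information. *Theor. Comput. Sci.*, 2009.
- M. Ito, D. Koutra, J. Wiens. Random search neural networks for efficient and expressive graph learning. *NeurIPS*, 2025.
- J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, S. Hong. Revisiting random walks for learning on graphs. *ICLR*, 2025. arXiv:2407.01214.
- A. Kosowski. Faster walks in graphs: A $\tilde O(n^2)$ time-space trade-off for undirected s-t connectivity. *SODA*, 2013. arXiv:1204.1136.
- D. Liben-Nowell, J. Novak, R. Kumar, P. Raghavan, A. Tomkins. Geographic routing in social networks. *PNAS*, 2005.
- H. Meyer, H. Rieger. Optimal non-Markovian search strategies with n-step memory. *Phys. Rev. Lett.*, 2021.
- M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
- L. Tichelman, X. Huang, J. Kim, İ. İ. Ceylan. To learn is to wander: Learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.
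- G. M. Viswanathan et al. Optimizing the success of random searches. *Nature*, 1999.

## A Appendix

### A.1 Main Algorithm

Within a survey, *visited* means visited during that survey. The *known graph* is the subgraph of $H$ induced by the visited vertices. A *job* is a tree in the known graph. It is *due* if it contains a vertex whose distance from $v$ in the known graph is at most $r-1$.

**Algorithm 1: $\mathrm{Survey}(v,r,j)$**

1. Start with $v$ visited and with the single job $\{v\}$.
2. While an unprocessed job $T$ is due, process it:
   - Walk at most $r-1$ steps from $v$ to $T$. Tour $T$, crossing each edge twice, and retrace the path to $v$.
   - When the tour first reaches a vertex $x$ of $T$, run a depth-first search from $x$ through unvisited vertices of $H$, to depth at most $r$, returning to $x$.
   - If that search tree has at least $r$ edges, partition its edges into subtrees with between $r$ and $3r$ edges. Make each subtree a new job.
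3. Succeed, and output the radius-$r$ ball around $v$ in the known graph.

If the procedure is ever about to visit a $(j+1)$-st distinct vertex, it instead returns to $v$ by a shortest known path and fails. It chooses unvisited neighbors uniformly at random. All other ties are broken using the order of discovery.

The required partition exists. Root the tree. While at least $3r$ edges remain, take a deepest vertex with at least $r$ edges below it. Each branch below that vertex has at most $r$ edges, so some union of these branches has between $r$ and $2r$ edges. Remove that union. What remains is a tree with at least $r$ edges.

### A.2 Proofs

For a connected network with conductances $c$, write
$$\mathcal E(f)=\sum_{\{u,v\}}c(u,v)(f(u)-f(v))^2 .$$
We use these standard facts (Aldous & Fill, 2002).

- Effective resistance is $R(x,y)=\sup_{\mathcal E(f)\le1}(f(x)-f(y))^2$.
- It is a metric, does not increase when conductances increase, and satisfies $R(x,y)\le1/c(x,y)$.
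- If a chain satisfies $w(u)P(u,v)=c(u,v)$ for $u\ne v$, its commute time between $x$ and $y$ is $R(x,y)\sum_vw(v)$.

We also use the following result, which is Lemma 3 of David & Feige (2018) applied to effective resistances, as in the proof of their Theorem 1.

**Lemma A.1 (David & Feige).** *Every connected $n$-vertex graph has a spanning tree whose edges have total effective resistance at most $9n$ in the MDLR network.*

#### A.2.1 Proof of Lemma 2.2 (Section 2.2)

Each vertex adds at most $2sb$ edges, which gives the edge count.

We claim that every $z\in S_i(x)$ lies in the $H$-component of $x$, for $0\le i\le 2s$. This is clear if $z=x$, and hence if $i=0$. Otherwise, let $xy$ be the edge added for $z$. Since $z\in B(y,i-1)\subseteq B(x,i)$, we have $z\in S_{i-1}(y)$. The claim follows by induction on $i$.

If $|B(u,2s+1)|>k|B(u,1)|$, the right side of (1) exceeds $\deg(u)$ and we are done. Otherwise, some $i\in\{1,3,\dots,2s-1\}$ satisfies $|B(u,i+2)|\le k^{1/s}|B(u,i)|$. Since
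$$B(u,i)\subseteq B(v,i+1)\subseteq B(u,i+2),$$
the set $S_{i+1}(v)$ misses $B(u,i)$ with probability at most $(1-k^{-1/s})^b\le1/k$. Any vertex in $S_{i+1}(v)\cap B(u,i)$ also belongs to $S_i(u)$, so it is connected in $H$ to both $u$ and $v$. The left side of (1) is therefore at most $\deg(u)/k$, which suffices. ∎

#### A.2.2 Proof of Lemma 2.3 (Section 2.2)

*Length.* Each edge of a search tree discovers a vertex. There are therefore at most $j-1$ such edges, and the searches take at most $2(j-1)$ steps.

The initial job needs no travel. Every other job $T$ needs at most $2r+2|E(T)|\le4|E(T)|$ steps of travel and touring. Jobs are edge-disjoint subtrees of the search trees, so they take at most $4(j-1)$ steps in total. Returning after a failure takes at most $j-1$ more.

*Correctness.* Call a visited vertex *complete* if all its $H$-neighbors are visited. A search completes every vertex of its tree at depth less than $r$, including its root. If the tree has fewer than $r$ edges, this includes all its vertices. Otherwise, all its vertices belong to new jobs. Thus, between jobs, every incomplete visited vertex lies in an unprocessed job.

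On success, every vertex at known distance at most $r-1$ is therefore complete. By induction on $i\le r$, each vertex at $H$-distance $i$ from $v$ has been visited and has known distance $i$. The output is $B_H(v,r)$, and it has at most $j$ vertices.

*Success.* Every vertex the procedure tries to visit is within $H$-distance $(r-1)+3r+r<5r$ of $v$. It cannot fail if $|B_H(v,5r)|\le j$. ∎

#### A.2.3 Proof of Proposition 2.4 (Section 2.2)

*Transitions.* Given $H$, an $(r,j)$-flight from $v$ ends at $u\ne v$ with probability
$$p_{H,r,j}(v)\cdot\frac{\mathbf 1[d_H(u,v)\le r]}{j}\cdot p_{H,r,j}(u).$$
Multiply by $1/(j\,w(v))$, average over $H$, sum over $\mathcal J$, and add the single steps. This gives $w(v)P(v,u)=c(v,u)$, which is symmetric.

*Length.* A flight takes at most $16(j-1)+1$ steps, including its pause. Let $q$ be the number of allowed values of $r$. Then $w(v)\ge q$, so a phase has expected length at most
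$$2+\frac{16|\mathcal J|}{q}=2+16(1+\log_2\kappa).$$

*Locality.* A phase makes at most $k-2$ moves before its pause. The window therefore contains the preceding pause, or the entire walk during the first phase. In either case, it determines the path $y_0,\dots,y_t$ of the current phase.

The edges of the sketch at a vertex $x$ depend only on the induced graph and the random order on $B(x,2s+1)$. A phase inspects only edges at vertices it has reached, together with the degrees needed for $a$. The restriction of a uniform order to a fixed set is uniform, and all tie-breaking is invariant.

Consequently, the probability that a phase from $y_0$ begins with $y_0,\dots,y_t,z$ is an invariant function of the radius-$(2s+1)$ view and of $z$. Since phases use fresh randomness, normalizing these probabilities over $z$ gives the next-step law conditional on the whole trajectory. This is a rule as in Definition 2.1. On views that cannot occur, let the rule pause. For $H=G$, the same argument needs only radius one. ∎

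#### A.2.4 Proof of Lemma 3.2 (Section 3.1)

All distances and balls in this proof are in $H$. For real $j\ge0$, say that $z$ is *$j$-near* $x$ if it lies in the component of $x$ and at most $j$ vertices are strictly closer to $x$ than $z$ is. Let $A(j)$ be the maximum of $R_H(x,z)$ over such pairs. Then $A(j)=0$ for $j<1$.

Fix $K\ge2$ and $1\le j\le\kappa$. We bound $A(j)$ in terms of $A(j/K)$.

**Step 1: One segment.** We claim that if $t=d_H(x,y)\ge1$ and $|B_H(x,32t)|\le j$, then
$$R_H(x,y)\le8A(j/K)+16K^2.\tag{4}$$

If $B_H(x,t)$ or $B_H(y,t)$ has at most $j/K$ vertices, then one of $x,y$ is $(j/K)$-near the other, and (4) holds.

Otherwise, let $X$ consist of the $\lfloor j/K\rfloor+1$ vertices closest to $x$, with ties broken arbitrarily. Define $Y$ in the same way for $y$. Then $X\subseteq B_H(x,t)$ and $Y\subseteq B_H(y,t)$. Every vertex of $X$ is $(j/K)$-near $x$, and every vertex of $Y$ is $(j/K)$-near $y$.

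Choose powers of two $r\in[3t,6t)$ and $j'\in[j,2j)$. Since $t<j\le\kappa$, we have $(r,j')\in\mathcal J$. For $u\in X$ and $v\in Y$, we have $d_H(u,v)\le r$. Both $B_H(u,5r)$ and $B_H(v,5r)$ lie in $B_H(x,32t)$, so both surveys succeed by Lemma 2.3. Hence
$$c_H(u,v)\ge\frac1{4j^2}\qquad(u\in X,\ v\in Y,\ u\ne v).$$

Let $f$ have energy at most one in the network $c_H$. Each unordered pair occurs at most twice in $X\times Y$, so
$$\sum_{u\in X,\,v\in Y}(f(u)-f(v))^2\le8j^2 .$$
Since $|X||Y|>j^2/K^2$, some pair satisfies $(f(u)-f(v))^2\le8K^2$. Passing through this pair gives
$$|f(x)-f(y)|\le2\sqrt{A(j/K)}+\sqrt8\,K .$$
Squaring and taking the supremum over $f$ proves (4).

**Step 2: A shortest path.** Let $z\ne x$ be $j$-near $x$, and put $D=d_H(x,z)$. Then $|B_H(x,D-1)|\le j$ and $D\le j$.

Follow a shortest path from $x$ to $z$. At a vertex $y$ with remaining distance $\Delta$, we have
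$$B_H(y,\Delta-1)\subseteq B_H(x,D-1).$$
If $\Delta\ge33$, advance by $t=\lfloor(\Delta-1)/32\rfloor\ge\Delta/64$ edges. Step 1 applies to this segment.

After at most $64\ln k$ segments, at most 32 edges remain. Each has resistance at most one. By the triangle inequality,
$$A(j)\le\Gamma\,\big(A(j/K)+K^2\big),\qquad\Gamma=1100\ln k.\tag{5}$$

**Step 3: Iteration.** Apply (5) until the argument falls below one. This gives
$$A(\kappa)\le2K^2\,\Gamma^{\,1+\ln k/\ln K}.$$
Take $\ln K=\sqrt{\ln k\ln\ln k}$ and let $\lambda$ be the right side. ∎

#### A.2.5 Proof of Theorem 3.1 (Section 3.1)

We may assume $s\le\log_2k$. For larger $s$, use $\lfloor\log_2k\rfloor$ instead, which decreases the radius and changes $k^{1/s}$ by a factor at most four.

**Step 1: Components of $H$.** We claim that every component $U$ of $H$ satisfies
$$\max_{x,y\in U}R_H(x,y)\le5\lambda\left(1+\frac{|U|}{\kappa}\right).\tag{6}$$
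For $|U|\le\kappa$, this follows directly from Lemma 3.2.

Otherwise, that lemma shows that every vertex of $U$ has more than $\kappa$ vertices of $U$ within resistance $\lambda$. Choose a maximal set of centers in $U$ with pairwise resistances greater than $2\lambda$. Their resistance balls of radius $\lambda$ are disjoint, so there are at most $|U|/\kappa$ centers.

Assign each vertex of $U$ to a center within resistance $2\lambda$. Join two centers when an edge of $H$ connects vertices assigned to them. The resulting graph is connected, and joined centers are within resistance $4\lambda+1\le5\lambda$. Following a simple path of centers proves (6).

**Step 2: The whole graph.** Fix $x,y\in V$ and a shortest path $x=u_0,\dots,u_D=y$ in $G$. Call $u_iu_{i+1}$ *broken* if its endpoints lie in different components of $H$. Put
$$\beta=\sum_{i:\ u_iu_{i+1}\text{ broken}}\deg(u_i).$$
Any vertex is within distance $2s+1$ of at most $4s+3$ vertices of a shortest path. Lemma 2.2 therefore gives $\mathbb E\beta\le(4s+3)n/k$. For $H=G$, we have $\beta=0$.

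Contract the components of $H$, and choose a simple path of broken edges from the component of $x$ to that of $y$. It meets at most $\beta+1$ components, each once. By the MDLR term in (2), its edges have total resistance at most $\beta$. Applying (6),
$$R_H(x,y)\le\beta+5\lambda\left(\beta+1+\frac n\kappa\right).$$

Let $R$ be effective resistance for $c=\mathbb Ec_H$. If $f(x)-f(y)=1$, the energy of $f$ for $c$ is at least $\mathbb E[1/R_H(x,y)]\ge1/\mathbb E R_H(x,y)$. Thus $R(x,y)\le\mathbb ER_H(x,y)$. Since $\kappa>k/32$,
$$R_{\max}:=\max_{x,y}R(x,y)=O\big(s\lambda(1+n/k)\big).\tag{7}$$
For $H=G$, the factor $s$ is absent.

**Step 3: Covering.** By Lemma A.1 and monotonicity, some spanning tree has total $R$-resistance at most $9n$. A tour crossing each of its edges twice has total resistance at most $18n$.

Divide $[0,18n]$ into $k$ equal intervals, and group the positions of the tour by their cumulative resistance. This gives at most $k$ blocks of consecutive positions. Within each block, the resistances between consecutive vertices sum to at most $18n/k$.

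Let $W=\sum_vw(v)$. By the commute time identity, from any start the chain $P$ visits all vertices of a given block in expected time at most
$$\tau=W(R_{\max}+18n/k).$$
Markov's inequality and the Markov property show that a block is still uncovered after $i\lceil2\tau\rceil$ phases with probability at most $2^{-i}$. The probability that any block is uncovered is therefore at most $\min(1,k2^{-i})$. Summing over $i$, the number $N$ of phases needed to cover $G$ satisfies
$$\mathbb EN\le\lceil2\tau\rceil(\log_2k+3).$$

The event $N\ge i$ is determined before phase $i$, and that phase has conditional expected length $O(\log k)$. Together with (7), this gives
$$C_V(G)=O\big(s\lambda\log^2k\cdot W(1+n/k)\big).$$

Finally,
$$\sum_{uv\in E}\frac1{\min(\deg u,\deg v)}\le\sum_{uv\in E}\left(\frac1{\deg u}+\frac1{\deg v}\right)\le n,$$
so $W=O(n\log k+\mathbb E|E(H)|)$. This is $O(s\,k^{1/s}n\log k)$ for the sketch, and $O(m\log k)$ for $H=G$ when $n\ge2$. The factor $\lambda$ and all powers of $s$ and $\log k$ are absorbed into $\Lambda(k)$. ∎

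#### A.2.6 Proof of Theorem 3.3 (Section 3.2)

Put $h=k+\rho$. If $n<2000h$, take a path on $n$ vertices, which needs at least $n-1$ steps.

Otherwise, let $L=\lfloor n/(2h)\rfloor\ge1000$. Arrange $L$ *hubs* in a ring, and join consecutive hubs by two internally disjoint paths of length $h$, called *links*. The resulting graph $G$ is planar, has maximum degree four and girth $2h$, and has $L(2h-1)<n$ vertices. Put
$$T=10^{-6}L^2h\ge2\cdot10^{-7}n^2/h .$$

**Lemma A.2.** *From any start, with probability at least $0.99$, every hub visited by time $T$ is fewer than $L/8$ places around the ring from the first hub visited.*

*Proof.* Let $\mathbb T$ be the infinite 4-regular tree with each edge replaced by a link of length $h$. Identify one of its links with a link of $G$ containing the start. Extend this identification outward: at each hub, match its three remaining links bijectively to the three remaining links at its image. Every choice of matchings gives a covering map $\pi:\mathbb T\to G$.

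A view lies within distance $h-1$ of the current vertex. Since $G$ has girth $2h$, the map $\pi$ carries views in $\mathbb T$ isomorphically onto views in $G$. For every $\pi$, running the rule on $\mathbb T$ and projecting therefore gives the walk on $G$. We may thus choose the matchings uniformly, independently of each other and of the walk on $\mathbb T$.

Orient the ring. Give each hub $x$ of $\mathbb T$ an integer height $Z(x)$ that changes by $+1$ or $-1$ along a link, according to the direction of its image. At each hub, two links lead up and two lead down. Two specified links at a hub are of opposite kinds with probability $2/3$, whatever the matchings nearer the initial link.

Along a fixed simple path of $\ell$ links, the height increments therefore satisfy $\sigma_{i+1}=\sigma_i\xi_i$, where the $\xi_i$ are independent signs of mean $1/3$. Hence
$$\mathbb E\Big(\sum_{i=1}^\ell\sigma_i\Big)^4\le24\sum_{i_1\le i_2\le i_3\le i_4}3^{-(i_2-i_1)}\,3^{-(i_4-i_3)}\le54\,\ell^2.\tag{8}$$

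Now condition on the walk in $\mathbb T$. List the hubs it visits by time $T$, deleting consecutive repetitions. If the list is empty, there is nothing to prove. Each change of hub takes at least $h$ steps. By repeating the last hub, we may write the list as $x_0,\dots,x_M$, where $M$ is the least power of two with $M\ge T/h$. Then $M\le2\cdot10^{-6}L^2$, and $x_i,x_{i'}$ are at most $|i-i'|$ links apart.

There are $M/2^g$ dyadic intervals of length $2^g$ in $[0,M]$. By (8), the largest absolute height difference across one of them has $L^4$ norm at most $(54M2^g)^{1/4}$. Every interval $[0,i]$ is a union of dyadic intervals with at most one of each length. Therefore
$$\Big\|\max_{i\le M}|Z(x_i)-Z(x_0)|\Big\|_4\le\sum_{g=0}^{\log_2M}(54M2^g)^{1/4}\le18\sqrt M .$$
The maximum reaches $L/8$ with probability at most $(144\sqrt M/L)^4<0.01$. ∎

On the event in Lemma A.2, some hub is still unvisited at time $T$. Thus $C_V(G)\ge0.99\,T$, which proves Theorem 3.3. ∎

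#### A.2.7 Proof of Theorem 3.5 (Section 3.3)

**(a)** Let $C^*$ be the right side of (3), which bounds the cover time throughout $\mathbb G_n$. From any time, the current phase ends within $k$ steps. The walk then starts afresh, and covers the graph within $\lceil2C^*\rceil$ further steps with probability at least $1/2$. A walk of length
$$l=(k+\lceil2C^*\rceil)\,\lceil\log_2(2/\delta)\rceil$$
therefore covers the graph with probability greater than $1-\delta$.

We finish as in Theorem 3.2 of Kim et al. (2025). The record determines, up to isomorphism, the subgraph induced by the visited vertices. There are finitely many records, so a universal reader can approximate $\phi$ of this subgraph within $\epsilon$ on all of them. Whenever the walk covers $G$, its output is within $\epsilon$ of $\phi(G)$.

**(b)** Take $G$ from Appendix A.2.6, and form $G'\in\mathbb G_n$ by attaching a leaf to a hub $o$. Couple the uniform starting vertices so that they agree with probability at least $0.999$. The two walks, and their records, can then be coupled to agree until $o$ enters the view.

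Measure position around the ring in units of links. At least a fraction $3/4-8/L\ge0.74$ of the starts in $G$ are more than $L/8+3$ from $o$. On the event in Lemma A.2, the walk stays within $L/8+2$ of its start until time $T$, and its view extends less than one link further.

Since $l\le T$, the records agree with probability at least $0.74\cdot0.99-0.001>2/3$. Choose an invariant $\phi$ with $\phi(G)=0$ and $\phi(G')=1$, and take $\epsilon=1/2$. No output is correct for both graphs. The two success probabilities thus sum to less than $4/3$, so one is below $2/3$. ∎

### A.3 Limitations and Future Work

A gap of $k^{o(1)}$ remains between the upper and lower bounds. With radius one, our bounds match in this sense on graphs with $O(n)$ edges. We do not know whether radius one suffices on dense graphs.

We count walk steps, which determine the length of the walk read by an RWNN. We do not count the work of inspecting a view, which can be large in a dense graph. The constants are not optimized, and we report no experiments.

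The lower bound concerns a single walk without restarts or persistent vertex identifiers. It does not apply to a walker that may retain $k$ chosen vertices indefinitely.
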